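# Sharp Reverse-Fano Bounds Between Quantum Conditional Rényi Entropies of Any Two Orders in $[1/2,\infty]$, for a Qubit and for Large Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai and Iwata determined how close Arimoto's conditional Rényi entropies of two distinct orders can be. Their answer interpolates between the integers. We solve the same problem for the optimized sandwiched conditional Rényi entropy, with arbitrary finite-dimensional quantum side information and any two orders in $[1/2,\infty]$. The conditioned system may be a qubit, a four-valued classical variable, or a quantum or classical system whose size exceeds an absolute constant; the other sizes are not settled here. The integers are replaced by a set of Jones type, which for a qubit consists of $1$ and the numbers $(1+1/m)^{\pm1}$, $m\ge1$. For the same systems we obtain the least conditional entropy variance at a given conditional von Neumann entropy. For a qubit we obtain the exact joint range of the min- and max-entropies.

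## I. Introduction

Arimoto's conditional Rényi entropy [2] is defined through an expected $\ell_\alpha$-norm, and its quantum counterpart [3] is defined through Schatten norms. Let $\rho=\rho_{AB}$ be a state on finite-dimensional spaces, and write $\theta=\theta(\alpha)=1/\alpha-1$. For $\alpha\in[1/2,1)\cup(1,\infty]$, put
$$
H_\alpha(A|B)=\frac1\theta\ln N_\alpha(A|B),\qquad 
N_\alpha(A|B)=\operatorname*{opt}_{\sigma}\big\|\sigma^{\theta/2}\rho\,\sigma^{\theta/2}\big\|_\alpha . \tag{1}
$$
Here $\sigma$ ranges over positive definite states on $B$, and opt is a supremum for $\alpha<1$ and an infimum for $\alpha>1$. Order $1$ is the conditional von Neumann entropy $H(A|B)$. Orders $\infty$ and $1/2$ are the min- and max-entropies [5]. The quantity $H_\alpha(A|B)$ is continuous in $\rho$, and continuous and nonincreasing in $\alpha$ [3], [4]. It reduces to Arimoto's entropy for classical states.

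We consider two classes of states, with no restriction on the finite dimension of $B$:

- $\mathsf C_n$, $n\ge4$: states $\sum_{i=1}^n|i\rangle\langle i|\otimes\rho_i$.
- $\mathsf Q_d$, $d\ge2$: all states with $\dim A=d$. For this class we put $n=d^2$.

Sharp classical bounds begin with Fano's inequality and its reverse, due to Kovalevsky [6] and to Tebbe and Dwyer [7]. Sason and Verdú [8] extended both to the pairs of orders $(\alpha,\infty)$, and Sakai and Iwata [1] treated two general orders. Their bounds of Fano type say how far apart the two entropies can be. Their bound of reverse Fano type [1, Theorem 8] says how close they can be, and is attained by mixing uniform distributions on $m$ and $m+1$ points.

The latter bound fails with quantum side information. Four equiprobable pure states forming a regular simplex in $\mathbb C^3$ have $H_\alpha=\ln(4/3)$ for every $\alpha$, which is impossible classically. The only substitute for general orders that we know in the literature is monotonicity in $\alpha$.

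This study finds the sharp substitute. Call a class *admissible* if $n=4$ or $n\ge n_0$, where $n_0$ is an absolute constant given by the proof. The results are organized as follows.

- Section II describes the extremal states.
- Section III proves a trace inequality (Theorem 1) that turns scalar transport inequalities into matrix inequalities.
- Section IV contains the main results, for admissible classes.
  - Theorem 2 bounds $\operatorname{Tr}\rho_{AB}^{1-s}\rho_B^s$, $|s|<1$, with a fixed $H(A|B)$.
  - Theorem 3 is the sharp reverse-Fano bound on $H_\beta(A|B)$ with a fixed $H_\alpha(A|B)$, for all $\alpha,\beta\in[1/2,\infty]$.
- Section V gives applications.

We do not compute $n_0$. We expect Theorems 2 and 3 to hold for $5\le n<n_0$, but have not proved this. The opposite bound, of Fano type, is discussed only for a qubit when one order is $\infty$.

## II. Extremal States and Their Properties

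Define $\kappa_0=0$ and $\kappa_{k+1}=n/(n-\kappa_k)$. This sequence increases to $\kappa_\infty=(n-\sqrt{n^2-4n})/2$. Let
$$
\Sigma_n=\{\kappa_k:k\ge1\}\cup[\kappa_\infty,n-\kappa_\infty]\cup\{n-\kappa_k:k\ge0\}.
$$
The recursion is familiar from Jones's index theory [9]. Kruglyak, Rabanovich and Samoilenko [10] proved that $\Sigma_n$ is the set of positive scalars that are sums of $n$ projections, and that its rational points occur in finite dimension.

Put $\Sigma=\Sigma_n$ for $\mathsf C_n$ and $\Sigma=d^{-1}\Sigma_{d^2}$ for $\mathsf Q_d$. For a qubit,
$$
\Sigma=\{\tfrac12,\tfrac23,\tfrac34,\dots\}\cup\{1\}\cup\{\dots,\tfrac43,\tfrac32,2\}.
$$
A *gap* $(\lambda,\lambda')$ is a bounded component of the complement of $\Sigma$. A state is *flat with parameter* $\lambda$ if it equals $P/\operatorname{Tr}P$ for a projection $P$ with $\operatorname{Tr}_AP=\lambda I$.

**Lemma 1.** For each rational $\lambda\in\Sigma$, the class contains a flat state with parameter $\lambda$. It has $H_\alpha(A|B)=\ln\lambda$ for all $\alpha\in[1/2,\infty]$.

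*Proof of Lemma 1.* Existence in $\mathsf C_n$ is the result of [10] just quoted. In $\mathsf Q_d$, replacing $P$ by $I-P$ changes $\lambda$ to $d-\lambda$, and replacing $B$ by a minimal purifying system changes it to $1/\lambda$. Starting from $P=I$, these operations give all isolated points. The value $1$ is trivial.

For $d\ge3$, a rational point of the central interval can be written as $c/b$ with $dbc-b^2-c^2>d^2$. Under this condition, [11, Theorem 1.2] gives a pure state on $\mathbb C^d\otimes\mathbb C^b\otimes\mathbb C^c$ with maximally mixed marginals. Its $AB$ marginal is flat with parameter $c/b$.

The maximally mixed $\sigma$ in (1) gives $H_\alpha\ge\ln\lambda$. Conversely, $(\operatorname{Tr}\sqrt{P\sigma P})^2\le\lambda\operatorname{Tr}P$ gives $H_{1/2}\le\ln\lambda$. ∎

**Definition 1.** For a gap $(\lambda,\lambda')$ and $p\in[0,1]$, let $\varpi_p$ be the mixture of flat states with parameters $\lambda$ and $\lambda'$ and weights $1-p$ and $p$, with the choice recorded in $B$. For an arbitrary state, define real numbers $p_\alpha$ by
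$$
N_\alpha(A|B)=(1-p_\alpha)\lambda^\theta+p_\alpha\lambda'^\theta,\qquad H(A|B)=(1-p_1)\ln\lambda+p_1\ln\lambda'. \tag{2}
$$

Both $N_\alpha$ and $H$ are affine under mixtures recorded in $B$ [3]. Hence $\varpi_p$ has $p_\alpha=p$ for every $\alpha$.

## III. A Trace Inequality for Layer-Cake Measures

For $\rho\ge0$ and $\sigma>0$, let $\nu_{\rho,\sigma}$ be the positive measure on $[0,\infty)$ of mass $\operatorname{Tr}\sigma$ such that
$$
\operatorname{Tr}(\rho-\gamma\sigma)_+=\int(t-\gamma)_+\,d\nu_{\rho,\sigma}(t)\qquad(\gamma\in\mathbb R).
$$
Write $D_y(\rho\|\sigma)=\int y\,d\nu_{\rho,\sigma}$. These are the divergences of Hirche and Tomamichel [13], in the form given by Liu, Hirche and Cheng [15].

By its definition, the measure is weakly continuous in $(\rho,\sigma)$, additive under direct sums, and supported in $[a,b]$ if $a\sigma\le\rho\le b\sigma$. Replacing $\rho$ by $\sigma-\rho\ge0$ reflects it by $t\mapsto1-t$. For convex $y$, the quantity $D_y$ does not increase under channels. We also use
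$$
D_{t\ln t}(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma),\qquad D_{t^a}(\rho\|\sigma)\le\operatorname{Tr}\rho^a\sigma^{1-a}\quad(a>0). \tag{3}
$$
The identity is Frenkel's [12]. The inequality is in [14] for $a<1$. For $a>1$ it follows from [15, Proposition 4.5] and the Araki–Lieb–Thirring inequality.

The next lemma gives fractional analogues of the layer-cake formulas for the logarithm in [15], [16]. Fix $\rho>0$. For $0<|s|<1$ and Hermitian $S$, put
$$
M_s(S)=c_s\int_0^\infty x^s(S-x\rho)_+^{-s}\,dx,\qquad c_s=\frac{\sin\pi s}{\pi s},
$$
where the power is taken on the positive spectrum and is zero elsewhere.

**Lemma 2.**

(a) $M_s(S)-M_s(-S)$ is linear in $S$ and equals $\rho^{-s}$ at $S=\rho$.

(b) $s\,[\operatorname{Tr}\rho^{1+s}M_s(S)-\operatorname{Tr}S_+]\ge0$.

(c) For $0<s<1$, $\sigma>0$ and $z>0$,
$$
\sigma^{-s}=s(1+s)\int_0^\infty M_s(\zeta\rho-\sigma)\,\zeta^{-s-2}d\zeta, \tag{4}
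$$
$$
z^s\rho^s-\sigma^s\le sz^{s-1}M_{-s}(z\rho-\sigma)+s(1-s)\int_0^zM_{-s}(\zeta\rho-\sigma)\,\zeta^{s-2}d\zeta. \tag{5}
$$

*Proof of Lemma 2.* Put $\Gamma_r=I+r\rho$ and $S_r=\Gamma_r^{1/2}(\Gamma_r^{-1/2}S\Gamma_r^{-1/2})_+\Gamma_r^{1/2}$. We first show
$$
\int_0^\infty x^s(S-x\rho)_+^{-s}dx=\int_0^\infty r^s\,\Gamma_r^{-1}S_r\Gamma_r^{-1}dr, \tag{6}
$$
and, for $s>0$,
$$
\int_0^\infty(x\rho-\sigma)_+^{-s}\frac{dx}x=\int_0^\infty r^{-s}(\sigma+r)^{-1}dr=\frac{\pi\,\sigma^{-s}}{\sin\pi s}, \tag{7}
$$
$$
\int_0^1\frac{(x\rho-\sigma)_+^s}{(1-x)^s}\frac{dx}x\ge\int_0^\infty r^s\big[(\sigma+r)^{-1}-(\rho+r)^{-1}\big]dr=\frac{\pi(\rho^s-\sigma^s)}{\sin\pi s}. \tag{8}
$$

By Rellich's theorem, each pencil on the left has analytic eigenvalues $e(x)$ and orthonormal eigenvectors $v(x)$. We have $e'=-v^*\rho v$ in (6) and $e'=v^*\rho v$ in (7) and (8). On the part of each branch where $e>0$, make the following increasing substitution onto $(0,\infty)$.

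| Formula | Substitution | Equation for $v$ | Coefficient of $dr$ |
|---|---|---|---|
| (6) | $r=x/e$ | $Sv=e\Gamma_rv$ | $r^se\,vv^*/(v^*\Gamma_rv)$ |
| (7) | $r=e$ | $(\sigma+r)v=x\rho v$ | $r^{-s}x^{-1}vv^*/(v^*\rho v)$ |
| (8) | $r=e/(1-x)$ | $(\sigma+r)v=x(\rho+r)v$ | $r^s(x^{-1}-1)\,vv^*/(v^*(\rho+r)v)$ |

For almost every $r$, these vectors are orthogonal with respect to the positive matrix on the right of their equation. This is automatic for distinct generalized eigenvalues. For identical branches, differentiating the eigenvalue equation gives $v_i^*\rho v_j=0$. Summing over the branches therefore yields the spectral expansions in (6) and (7). In (8), the only terms missing are those with $x\ge1$, and they are nonpositive.

Part (a) follows from (6), since $S_r-(-S)_r=S$. For (c), note that
$$
M_s(\zeta\rho-\sigma)=c_s\int_0^\zeta(\zeta-x)^s(x\rho-\sigma)_+^{-s}dx .
$$
Integrating in $\zeta$ first reduces (4) to (7), and (5) with $z=1$ to (8). Rescaling $\rho$ gives every $z$.

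For (b), define a positive measure $\mu$ on $(0,\infty)$ by
$$
\int\psi\,d\mu=\int_0^\infty\operatorname{Tr}\big[\psi(r\rho)\,\rho\,\Gamma_r^{-2}S_r\big]dr .
$$
Since $S_r$ is bounded, $\mu$ has density $O((1+x)^{-2})$. By (6), $\operatorname{Tr}\rho^{1+s}M_s(S)=c_s\int x^sd\mu$.

Let $\varphi(r)=\operatorname{Tr}\Gamma_r^{-1}S_r=\operatorname{Tr}(\Gamma_r^{-1/2}S\Gamma_r^{-1/2})_+$. Because $S_r\ge0$ and $S_r\ge S$, we have $\operatorname{Tr}\Gamma_{ur}^{-1}S_r\ge\varphi(ur)$ for all $u>0$. Frullani's integral now gives
$$
(u-1)\int\frac{1+x}{1+ux}\,d\mu\le\int_0^\infty\frac{\varphi(r)-\varphi(ur)}r\,dr=\operatorname{Tr}S_+\cdot\ln u .
$$
The measure $d\mu_0=\operatorname{Tr}S_+\cdot(1+x)^{-2}dx$ gives equality between the outer terms. Letting $u\to1$ from both sides shows that $\mu$ and $\mu_0$ have the same mass. It follows that $\int\frac{x}{1+ux}\,d(\mu-\mu_0)\ge0$ for all $u>0$. Finally,
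$$
x^s-1=\frac{\sin\pi s}\pi\int_0^\infty u^{-s}\Big(\frac x{1+ux}-\frac1{1+u}\Big)du
$$
and $c_s\int x^sd\mu_0=\operatorname{Tr}S_+$ prove (b). ∎

**Theorem 1.** Let $0<s<1$, and let $y,z\in C[0,1]$ vanish at $0$. Suppose that $z$ is convex and $C^1$ on $(0,1]$, that $z(u)/u$ is a concave function of $u^s$, and that
$$
(u/t)^s\ge y(t)/t+z(u)/u\qquad(0<t,u\le1).
$$
If $\sigma,\tau>0$, $KK^*\le\sigma$ and $K^*K\le\tau$, then
$$
\operatorname{Tr}\sigma^sK\tau^{-s}K^*\ge D_y(KK^*\|\sigma)+D_z(K^*K\|\tau).
$$

*Proof of Theorem 1.* Pad $K$ with zeros and $\sigma$ or $\tau$ with an identity, so that $K$ is square. By continuity and polar decomposition, we may assume $K=\rho^{1/2}>0$.

Let $0\le\omega\le\rho^{1-s}$ and $a\ge0$. The right side of (5) is positive, so (5) and Lemma 2(b) give
$$
\operatorname{Tr}\omega(a\rho^s-\sigma^s)\le\int(a-t^{-s})_+\,t\,d\nu_{\rho,\sigma}(t). \tag{9}
$$
Here we used $(b^s-x^s)_+=sb^{s-1}(b-x)_++s(1-s)\int_0^b(\zeta-x)_+\zeta^{s-2}d\zeta$ with $b^s=a$ and $x=1/t$.

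The function $L(\zeta)=M_s(\zeta\rho-\tau)$ is nondecreasing, and $M_s(\tau-\zeta\rho)$ is nonincreasing. By Lemma 2(a), $L$ is Lipschitz and $0\le L'\le\rho^{-s}$. Choose $u_0\in(0,1)$ with $u_0\tau\le\rho$. Then $L=0$ on $[0,1]$, and $L'=\rho^{-s}$ beyond $1/u_0$. Integrating (4) by parts gives
$$
\rho^{1/2}\tau^{-s}\rho^{1/2}=u_0^s\rho^{1-s}+\int_{u_0}^1\omega_u\,d(u^s),\qquad\omega_u=\rho^{1/2}L'(1/u)\rho^{1/2}.
$$

Put $\bar z(u)=z(u)/u$ and $a(u)=d\bar z/d(u^s)$. The function $a$ is nonnegative and nonincreasing, so
$$
\int_{u_0}^1(a(u)-t^{-s})_+\,d(u^s)=\max_{u_0\le u\le1}\big[\bar z(u)-\bar z(u_0)-t^{-s}(u^s-u_0^s)\big]\le\frac{u_0^s}{t^s}-\frac{y(t)}t-\bar z(u_0).
$$
Apply (9) to each pair $\omega_u,a(u)$, and apply (3) to $\operatorname{Tr}\sigma^s\rho^{1-s}$. With $l=\operatorname{Tr}\rho^{1+s}L$, this gives
$$
\operatorname{Tr}\sigma^sK\tau^{-s}K^*\ge D_y(\rho\|\sigma)+\bar z(u_0)\operatorname{Tr}\rho+\int_1^{1/u_0}l'(\zeta)w(\zeta)\,d\zeta, \tag{10}
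$$
where $w(1/u)=u^2\bar z'(u)=uz'(u)-z(u)$.

By convexity of $z$, the function $w$ is nonnegative and nonincreasing. By Lemma 2(b), $l(\zeta)\ge l_0(\zeta):=\operatorname{Tr}(\zeta\rho-\tau)_+$, and both vanish at $1$. Integration by parts therefore lets us replace $l$ by $l_0$ in (10). Since $l_0'(1/u)=\int_{t>u}t\,d\nu_{\rho,\tau}$, the last two terms then add up to $D_z(\rho\|\tau)$. ∎

## IV. Sharp Bounds on the Quantum Conditional Rényi Entropy

### A. Bounds with a Fixed von Neumann Entropy

Write $Z_s(\rho)=\operatorname{Tr}\rho_{AB}^{1-s}\rho_B^s$, with powers taken on supports. Its derivative at $s=0$ is $H(A|B)$.

For $0<|s|<1$ and $0<\lambda<\lambda'$, put
$$
\Delta=\ln\frac{\lambda'}\lambda,\qquad x_*^s=\frac{\lambda'^s-\lambda^s}{s\Delta},\qquad f(x)=\frac{(x/x_*)^s-s\ln x-c_*}{s^2}, \tag{11}
$$
where $c_*$ is chosen so that $f(\lambda)=f(\lambda')=0$. Let $g(x)=xf'(x)=((x/x_*)^s-1)/s$.

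The following two lemmas are proved in the appendices. The first is used for $n=4$.

**Lemma 3.** Let $\lambda=\frac{m+2}{m+1}$ and $\lambda'=\frac{m+1}m$ for an integer $m\ge1$. There are $y_1,y_2\in C[0,1]\cap C^1(0,1]$, vanishing at $0$, with the following properties.

1. $f(u/t)\ge y_1(t)/t+y_2(u)/u$ for $0<t,u\le1$.
2. Along some curve from $(0,0)$ to $(1,1)$ on which $t$ and $u$ are nondecreasing, $t\,(y_1/t)'=-g(u/t)$ and, for $u<1$, $u\,(y_2/u)'=g(u/t)$.
3. $y_j(t)+y_j(1-t)\ge0$ for $j=1,2$.
4. $y_j(t)+t\ln t$ is convex for $j=1,2$.

The second is used for large $n$. It is a weighted, quantitative form of the exclusion of the gaps in [10]. A non-quantitative stability theorem for sums of projections appears in [17].

**Lemma 4.** There are absolute constants $\delta,c>0$ such that the following holds for all sufficiently large $n$ and all $k\ge0$. Let $J_0=[0,3]$, and $J_k=[1-\delta,3]$ for $k\ge1$. Let
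$$
F(r)=(r-\kappa_k)(r-\kappa_{k+1})\chi(r),\qquad \chi\in C^1[0,3],\quad|\chi-1|,|\chi'|\le\delta,
$$
and let $\bar F$ be $F|_{J_k}$ continued by its tangent lines. Let $\varphi$ be $1$-Lipschitz and constant on each side of $J_k$. For $0\le P_1,\dots,P_n\le I$ and Hermitian $\xi$, put $P_i^\perp=I-P_i$ and
$$
R=\sum_iP_i,\qquad\mathcal E^2=\sum_i\operatorname{Tr}\xi P_i\xi P_i^\perp,\qquad\mathcal G_\varphi^2=\sum_i\|[\varphi(R),\xi P_i]\|_2^2 .
$$
Then
$$
\operatorname{Tr}\xi^2\bar F(R)+c\,\mathcal E^2\ge\mathcal G_\varphi^2/c. \tag{12}
$$
If the $P_i$ are projections, then also
$$
\Big|\sum_i\operatorname{Tr}\varphi(R)P_i\xi^2P_i^\perp\Big|\le c\,\mathcal E(\mathcal G_\varphi+\mathcal E). \tag{13}
$$

**Theorem 2.** For every state in an admissible class, every gap $(\lambda,\lambda')$ and every $|s|<1$,
$$
Z_s(\rho)\ge(1-p_1)\lambda^s+p_1\lambda'^s .
$$
Equality holds for the states $\varpi_p$.

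*Proof of Theorem 2.* The equality case and the case $s=0$ are immediate. Otherwise we must show
$$
\langle f\rangle:=s^{-2}\big(x_*^{-s}Z_s-sH(A|B)-c_*\big)\ge0 .
$$

*Reductions.* Given $\rho\in\mathsf Q_d$, put $\rho_i=d^{-2}W_i\rho W_i^*$, where the $W_i$ are the $d^2$ Weyl operators on $A$. This is a state in $\mathsf C_{d^2}$ whose $Z_s$ equals $d^sZ_s(\rho)$. So it suffices to treat $\mathsf C_n$. We restrict $B$ so that $\sigma=\sum_i\rho_i>0$.

We next use the duality of classical–quantum channels [18]. Let $V=(\rho_1^{1/2},\dots,\rho_n^{1/2})$, and let $\Omega$ multiply the $n$ summands of $B^{\oplus n}$ by the distinct $n$th roots of unity. The operators $n^{-1}\Omega^jV^*V\Omega^{-j}$, $1\le j\le n$, add up to $\bigoplus_i\rho_i$. They form a state whose $Z_s$ equals $n^sZ_{-s}(\rho)$. The map $\lambda\mapsto n/\lambda$ exchanges the lower and upper gaps, so we may assume
$$
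(\lambda,\lambda')=(n-\kappa_{k+1},\,n-\kappa_k),\qquad k\ge0.
$$
By continuity, we may also assume that all $\rho_i>0$.

*The case $n=4$.* The gap is twice the interval of Lemma 3 with $m=k+1$. In this case, let $x_*$ and $c_*$ refer to the halved interval. Put
$$
K=(\rho_1^{1/2},\rho_2^{1/2}),\qquad\tau=2(\rho_1\oplus\rho_2).
$$
Conjugation by $I\oplus(-I)$ fixes $\tau$ and maps $K^*K$ to $\tau-K^*K$. Thus $\nu_{K^*K,\tau}$ is symmetric about $1/2$, and property 3 gives $D_{y_2}(K^*K\|\tau)\ge0$.

For $s>0$, apply Theorem 1 with
$$
y=x_*^s(s^2y_1-st\ln t+c_*t),\qquad z=x_*^s(s^2y_2+su\ln u).
$$
Property 1 is the required scalar inequality, and property 4 makes $z$ convex. By property 2, $d(z/u)/d(u^s)=t^{-s}$ along the curve, and this is nonincreasing. For $s<0$, apply Theorem 1 with exponent $|s|$ to $K^*$, interchanging $\sigma$ with $\tau$ and $y$ with $z$. The same properties verify the hypotheses.

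In either case, the identity in (3) gives
$$
s^{-2}\sum_{i=1,2}\Big[(2x_*)^{-s}\operatorname{Tr}\rho_i^{1-s}\sigma^s-s\operatorname{Tr}\rho_i(\ln\sigma-\ln2\rho_i)-c_*\operatorname{Tr}\rho_i\Big]\ge D_{y_1}(\rho_1+\rho_2\|\sigma).
$$
Add the same inequality for $i=3,4$. The left sides add up to $\langle f\rangle$. The right sides add up to the integral of $y_1(t)+y_1(1-t)$ against $\nu_{\rho_1+\rho_2,\sigma}$, which is nonnegative.

*The case of large $n$.* All constants below are independent of $n$, $k$, $s$ and the state. Put $\hat\rho_i=n\rho_i$ and $\Phi(t)=tf(n/t)$. By (3),
$$
\langle f\rangle\ge\frac1n\sum_iD_\Phi(\hat\rho_i\|\sigma). \tag{14}
$$
The two positive zeros of $\Phi$ are $1+O(1/n)$, and $\Phi''(t)=(1-(1-s)g(n/t))/t$. Thus $1/2\le\Phi''\le2$ on a fixed neighborhood of $1$ contained in $[3/4,2]$. Outside it, $\Phi(t)/t$ is bounded below by a positive constant, because $(e^{sX}-1-sX)/s^2\ge e^{-|X|}-1+|X|$.

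Let $\phi$ equal $\Phi$ for $|t-1|\le n^{-1/2}$ and be continued by tangent lines. Then $\phi$ is convex, and $\phi(1/2)$ is positive and of order $n^{-1/2}$. Let $\Phi_0=\phi$ on $[1/2,\infty)$ and $\Phi_0(t)=2\phi(1/2)t$ on $[0,1/2]$. Since $\Phi_0(t)=O(n^{-1/2}t)$, there is a constant $\epsilon>0$ with
$$
\Phi\ge\Phi_0+\epsilon\Lambda,\qquad\Lambda(t)=(t-\tfrac14)_+-2(t-\tfrac12)_++(t-\tfrac34)_++(t-2)_+ . \tag{15}
$$
Let $P_i$ project onto the nonpositive spectrum of $S_i=\hat\rho_i-\sigma/2$. Use the notation of Lemma 4 with $\xi=\sigma^{1/2}$.

We first show that
$$
\sum_iD_\Lambda(\hat\rho_i\|\sigma)\ge\mathcal E^2/36. \tag{16}
$$
Fix $i$ and omit it. Split $\xi=\xi_0+\xi_1$ into its diagonal and off-diagonal blocks with respect to $P$, and put $e^2=\|\xi_1\|_2^2/2$. Let $G$ solve $\xi_0G+G\xi_0=\xi_1/9$. It is Hermitian and off-diagonal, and $\pm\xi_1\le\xi_0$ gives $\|G\|_\infty\le1/18$. Hence
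$$
\operatorname{Tr}G\sigma=\tfrac29e^2,\qquad\operatorname{Tr}G^2\sigma=\|\xi_0G\|_2^2+\|\xi_1G\|_2^2\le\tfrac1{54}e^2 .
$$
The operators $P^\perp-\frac12(P^\perp-P)G^2\pm\frac12G$ lie between $0$ and $I$. Testing $S\pm\sigma/4$ against them yields
$$
D_\Lambda\ge\tfrac14\operatorname{Tr}G\sigma-\operatorname{Tr}G^2|S|+\operatorname{Tr}(\hat\rho-2\sigma)_+\ge\tfrac14\operatorname{Tr}G\sigma-\tfrac32\operatorname{Tr}G^2\sigma\ge\tfrac1{36}e^2 .
$$
The middle step uses $-\sigma/2\le S\le\frac32\sigma+(\hat\rho-2\sigma)_+$ on the two blocks. Summing over $i$ proves (16).

Next, $\Phi_0$ becomes convex after adding a multiple of $(t-1/2)_+$, and pinching by $P_i$ preserves $\operatorname{Tr}(S_i)_+$. Hence
$$
D_{\Phi_0}(\hat\rho_i\|\sigma)\ge D_\phi(P_i^\perp\hat\rho_iP_i^\perp\|P_i^\perp\sigma P_i^\perp)+2\phi(\tfrac12)\operatorname{Tr}P_i\hat\rho_i . \tag{17}
$$
Let $a(r)t-b(r)$ be the tangent of $\phi$ at $t=n/(n-\bar r)$, where $\bar r$ is the point of $J_k$ nearest to $r$. The values and Lipschitz constants of $a$ and $b$ are $O(1/n)$. By measuring $R$, the first term on the right of (17) is at least
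$$
\operatorname{Tr}a(R)P_i^\perp\hat\rho_iP_i^\perp-\operatorname{Tr}b(R)P_i^\perp\sigma P_i^\perp .
$$
Put $O_i=P_i\sigma P_i^\perp+P_i^\perp\sigma P_i$. Since $P_i$ commutes with $S_i$,
$$
P_i^\perp\hat\rho_iP_i^\perp=\hat\rho_i-P_i\hat\rho_iP_i-\tfrac12O_i,\qquad P_i^\perp\sigma P_i^\perp=\sigma-\tfrac12(P_i\sigma+\sigma P_i)-\tfrac12O_i .
$$
Using $2\phi(1/2)\ge\sup|a|$, we obtain
$$
\frac1n\sum_iD_{\Phi_0}(\hat\rho_i\|\sigma)\ge\operatorname{Tr}\sigma\big[a(R)-b(R)(I-R/n)\big]+\frac1{2n}\sum_i\operatorname{Tr}(b-a)(R)\,O_i . \tag{18}
$$

The bracket equals $\bar F(R)/(2n^2)$, where $F(r)=2n^2f(n-r)$. This $F$ vanishes at $\kappa_k$ and $\kappa_{k+1}$, and on $[0,3]$ it has $F''=2+O(1/n)$ and $F'''=O(1/n)$. So Lemma 4 applies to $F$, with $\varphi$ a fixed small multiple of $n(b-a)$. Combining (12)–(16) and (18),
$$
\langle f\rangle\ge\frac{\mathcal G_\varphi^2/c-c\,\mathcal E^2}{2n^2}-O(n^{-2})\,\mathcal E(\mathcal G_\varphi+\mathcal E)+\frac{\epsilon}{36n}\mathcal E^2 .
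$$
This quadratic form is nonnegative once $n$ is at least an absolute constant $n_0$. ∎

### B. Bounds Between Two Arbitrary Orders

**Theorem 3.** Let $\rho$ belong to an admissible class. For every gap $(\lambda,\lambda')$, the function $\alpha\mapsto p_\alpha$ in (2) is nonincreasing on $[1/2,\infty]$.

In particular, let $\alpha,\beta\in[1/2,\infty]$, suppose that $e^{H_\alpha(A|B)_\rho}\in(\lambda,\lambda')$, and put $p=p_\alpha$. Then $\varpi_p$ has the same entropy of order $\alpha$ as $\rho$, and
$$
H_\beta(A|B)_\rho\le H_\beta(A|B)_{\varpi_p}\quad\text{if }\alpha\le\beta,\qquad
H_\beta(A|B)_\rho\ge H_\beta(A|B)_{\varpi_p}\quad\text{if }\beta\le\alpha .
$$
Here $H_\beta(A|B)_{\varpi_p}=\theta(\beta)^{-1}\ln\big[(1-p)\lambda^{\theta(\beta)}+p\lambda'^{\theta(\beta)}\big]$, interpreted as a limit at $\beta=1$.

These bounds are attained by $\varpi_p$. If instead $e^{H_\alpha}\in\Sigma$, Lemma 1 shows that monotonicity in the order is already sharp. It is attained at rational points, and approached at the others by mixing nearby flat states. So the sharp bound is determined at every value of $H_\alpha$.

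*Proof of Theorem 3.* By continuity, assume $\rho\ge\epsilon I$ with $\epsilon>0$. Regard $N=N_\alpha$ and $p=p_\alpha$ as functions of $\theta$. It suffices to show that $p$ is nondecreasing on $(-1,0)$ and on $(0,1)$.

The optimum in (1) is attained at some $\sigma>0$. For $\theta<0$, the objective diverges at the boundary. For $\theta>0$, giving weight $\mu$ to a kernel gains order $\mu^{1-\alpha}$, while renormalizing loses $O(\mu)$. Put
$$
\omega=N^{-\alpha}(\sigma^{\theta/2}\rho\sigma^{\theta/2})^\alpha .
$$
This state belongs to the same class as $\rho$. Stationarity with respect to $\sigma^\theta$ gives the fixed-point equation $\omega_B=\sigma$ of Hayashi and Tomamichel [19].

That equation implies $\sigma\ge(\epsilon/N)I$ for $\theta>0$, and $\sigma\ge(\epsilon/N)^\alpha I$ for $\theta<0$. Hence $N$ is locally Lipschitz. At a point of differentiability we may differentiate with $\sigma$ held fixed, which gives
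$$
N'/N=-\operatorname{Tr}\omega\ln\omega+\operatorname{Tr}\omega\ln\sigma=H(A|B)_\omega .
$$
Taking the trace of $\rho=N\sigma^{-\theta/2}\omega^{1+\theta}\sigma^{-\theta/2}$ gives $Z_{-\theta}(\omega)=1/N$.

Write $H(A|B)_\omega=(1-q)\ln\lambda+q\ln\lambda'$ and $q_0=p\lambda'^\theta/N$. Theorem 2, applied to $\omega$, says
$$
(1-q_0)\lambda^{-\theta}+q_0\lambda'^{-\theta}=\frac1N\ge(1-q)\lambda^{-\theta}+q\lambda'^{-\theta}.
$$
Thus $\theta(q-q_0)\ge0$. Differentiating (2) gives $p'(\lambda'^\theta-\lambda^\theta)=N\Delta\,(q-q_0)$, so $p'\ge0$ almost everywhere. ∎

## V. Applications

### A. The Least Conditional Entropy Variance

The variance $V(A|B)=\operatorname{Tr}\rho(\ln\rho_B-\ln\rho_{AB})^2-H(A|B)^2$ determines the second-order rates of data compression and randomness extraction with quantum side information [20]. Upper bounds on it are given in [21]. The next result is the exact lower bound.

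**Corollary 1.** In an admissible class, if $e^{H(A|B)}$ lies in the gap $(\lambda,\lambda')$, then
$$
V(A|B)\ge\big(H(A|B)-\ln\lambda\big)\big(\ln\lambda'-H(A|B)\big),
$$
with equality for $\varpi_p$. In particular, the conditional entropies of a qubit at which the variance can vanish are exactly $0$ and $\pm\ln(1+1/m)$, $m\ge1$.

*Proof of Corollary 1.* The two sides of Theorem 2 agree to first order at $s=0$. Comparing second derivatives gives $V+H^2\ge(1-p_1)\ln^2\lambda+p_1\ln^2\lambda'$, which is the stated bound. Flat states have variance zero. ∎

### B. The Joint Range with the Min-Entropy of a Qubit

**Corollary 2.** Let $A$ be a qubit, let $\alpha\in[1/2,\infty)$, and fix $u=e^{-H_\infty(A|B)}\in[1/2,2]$. The possible values of $H_\alpha(A|B)$ form a closed interval. Its lower end is the bound of Theorem 3, or $-\ln u$ if $1/u\in\Sigma$. Its upper end is
$$
H_\alpha\big(\tfrac u2,\tfrac{2-u}6,\tfrac{2-u}6,\tfrac{2-u}6\big)-\ln2 .
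$$
In particular, the exact joint range of $u$ and $v=e^{H_{1/2}(A|B)}$ is
$$
\sup_{\text{gaps }(\lambda,\lambda')}(\lambda+\lambda'-\lambda\lambda'u)\le v\le\tfrac14\big(\sqrt u+\sqrt{6-3u}\big)^2 .
$$

*Proof of Corollary 2.* The upper bound is the usual quantum Fano argument. By [5], a channel on $B$ produces overlap $u/2$ with a maximally entangled state. Twirling then gives the isotropic state with the displayed spectrum, and neither step decreases $H_\alpha(A|B)$. That isotropic state attains the bound. The lower end is attained by $\varpi_p$ or by a flat state. Mixtures of the two extremal states, recorded in $B$, keep $u$ fixed and give all intermediate values. ∎

## Appendix A. Proof of Lemma 3

Put $q=1+sg=dg/d\ln x$ and $G=\frac1{2m(m+2)}$, so that $\lambda'/\lambda=1+2G$. From (11), $g(\lambda')-g(\lambda)=\Delta<0.29$ and $\lambda<x_*\le(\lambda+\lambda')/2$. The inequality $w\coth w\le1+w^2/3$ gives $|g|\le\Delta/2+\Delta^2/12\le G$ on $[\lambda,\lambda']$.

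**Construction.** We build the curve from arcs $e=0,\dots,2m$. Arc $0$ is $u=1$, $1/\lambda'\le t\le1/\lambda$, and it carries the function $\psi_0(t)=tf(1/t)$. For $e\ge1$ and $a>0$ with $1-a$ in the domain of $\psi_{e-1}$, define in turn $\gamma$, $x$, $b$ and $\psi_e(b)$ by
$$
\gamma=\psi_{e-1}'(1-a)+\frac{\psi_{e-1}(1-a)}a,\quad g(x)=\pm\gamma,\quad b=ax^{\mp1},\quad\frac{\psi_e(b)}b=f(x)+\frac{\psi_{e-1}(1-a)}a .
$$
The upper signs apply for even $e$. Arc $e$ consists of the points $(t,u)=(b,a)$ for even $e$, and $(t,u)=(a,b)$ for odd $e$. In both cases $x=u/t$. The estimates below show that each step is well defined.

Let $k_e=1/\psi_e''$ and $h=k_{e-1}/a$, evaluated at corresponding points. Differentiation gives $\psi_e'=\psi_e/b-\gamma$ and
$$
\frac{d\gamma}{d\ln a}=-\frac{1+\gamma h}h,\qquad\frac{d\ln b}{d\ln a}=\frac{1+(q+\gamma)h}{qh},\qquad b\psi_e''=\frac{q-\gamma-\gamma^2h}{1+(q+\gamma)h}. \tag{19}
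$$
Also $t\psi_0''=q-g$.

The endpoints are explicit. For $l\in\{m,m+1\}$, induction gives $x=(l+1)/l$ and $\psi_e=0$ at the points
$$
(t,u)=\Big(\frac{l-j}{l+1},\frac{l-j}l\Big)\ \text{ on arc }2j,\qquad(t,u)=\Big(\frac j{l+1},\frac jl\Big)\ \text{ on arc }2j-1. \tag{20}
$$
The one exception is the origin, on arc $2m$, which is treated separately.

**Upper bound on $h$.** We claim that $0<Gh<1$ for $1\le e\le2m-1$. Suppose this holds on arc $e$. By (19), $\gamma$ is decreasing wherever $\gamma\ge-G$. Starting from the right endpoint, it follows that $\gamma$ is decreasing on the whole arc. Hence $x\in[\lambda,\lambda']$, and $b$ is increasing. Moreover,
$$
\frac{k_e}b=h+\frac{(1+\gamma h)^2}{q-\gamma(1+\gamma h)} .
$$
The denominator is within $3G$ of $1$, and the numerator is within $3Gh$ of $1$. Therefore
$$
k_e\ge\frac bak_{e-1},\qquad\frac1{1+3G}\le\frac{k_e}{(b/a)k_{e-1}+b}\le\frac1{1-3G}. \tag{21}
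$$

Write $x_e$ for the value of $x$ on arc $e$. Put $r_j=x_{2j}k_{2j}$ and $\Theta=(1+2G)/(1-3G)^2$. Since $(m-1)G\le1/15$, we have $\Theta^{m-1}\le\frac{15}{13}\cdot\frac{25}{16}<2$. Also $r_0=1/(q-g)\in[(1+2G)^{-1},\lambda]$.

By (21), both $k_{2j-1}$ and $r_j$ are at most $\Theta(r_{j-1}+1)$, and $r_j\ge(r_{j-1}+1)/\Theta$. So for $j\le m-1$, as far as the claim has been established,
$$
k_{2j-1}<2\lambda m,\qquad\frac{j+1}{(1+2G)\Theta^j}\le r_j<2\lambda(j+1). \tag{22}
$$
On arc $2j+1$ we have $a\ge(j+1)/(m+2)$, so $Gh<1/m$. On arc $2j$ with $1\le j\le m-1$ we have $a\ge1/m$, so $Gh<m/(m+1)$. This proves the claim by induction.

**Lower bound on $h$.** We claim that $h\ge1$ for $1\le e\le2m$. For $1\le j\le m$, the first inequality of (21) gives
$$
k_{2j-1}\ge x_{2j-1}k_{2j-2}\ge\Big(1-\frac1{(m+1)^2}\Big)^{j+1}\ge1-\frac j{m+1}. \tag{23}
$$
By (20), this settles the even arcs.

For $m\ge2$ we have $(1+2G)\Theta^{m-1}\le m$; at $m=2$ the left side is $(18/13)^2$. Then (22) gives $k_{2j}\ge(j+1)/(m+1)$, which settles the odd arcs.

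For $m=1$ we need $(x-1)(q-g)\le1$ on arc $0$. If $g\ge0$, both factors are at most $1$. If $g<0$, they are at most $3/4$ and $4/3$.

**The last arc.** Here $0<a\le1/(m+1)$. By (21) and (23),
$$
k_{2m-1}\ge\frac{9/16+1/2}{3/2}=\frac{17}{24}.
$$
Since $\psi_{2m-1}(1)=0$, we have $\gamma=-a^{-1}\int_0^aw\,\psi_{2m-1}''(1-w)\,dw$. Thus $-\frac{12}{17}a\le\gamma<0$.

Also, $\gamma$ is a value of $\psi_{2m-1}'$ minus an average of it, and the range of $\psi_{2m-1}'$ has length $\Delta$. So $\gamma\ge-\Delta$. Consequently $x$ is well defined, bounded away from $0$, and less than $2$, and $q+\gamma>0.42$. By (19), $b$ increases from $0$, and
$$
\psi_{2m}''\ge-\frac{\gamma^2}{b(q+\gamma)}\ge-\frac{0.29\cdot24/17}{0.42}>-1. \tag{24}
$$

**Verification of the properties.** Extend arc $0$ and $\psi_0$ to $t=1$. By (20), the arcs in the order $2m,1,2m-2,3,\dots,2m-1,0$ form a monotone curve from $(0,0)$ to $(1,1)$.

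Define $y_1(t)$ and $y_2(u)$ on arc $e$ by assigning $\psi_e(b)$ to the coordinate $b$ and $-\psi_{e-1}(1-a)$ to the coordinate $a$. On arc $0$, set $y_1=\psi_0$ and $y_2(1)=0$. Both functions vanish at the junctions and tend to $0$ at $0$. Property 2 holds by construction, and it makes them $C^1$ on $(0,1]$.

Equality holds in property 1 along the curve. For fixed $t$, the derivative of $f(u/t)-y_2(u)/u$ in $\ln u$ is $g(u/t)-g(u/t(u))$, where $(t(u),u)$ is on the curve. Since $g$ is increasing, the minimum is on the curve. This proves property 1.

On each arc, the second derivative of $y_1$ or $y_2$ is positive, or satisfies (24), or equals $-1/(ah)\ge-1/a$. This proves property 4.

Property 3 holds with equality by construction, except for $y_1$ when $t$ or $1-t$ is less than $1/(m+2)$. For $0<t\le1/(m+2)$ we have $\psi_0''(1-t)\ge1$, because $g<0$ there. By (24), $\psi_{2m}(t)+\psi_0(1-t)$ is convex. It vanishes together with its derivative at $t=1/(m+2)$, so it is nonnegative. ∎

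## Appendix B. Proof of Lemma 4

Implied constants are absolute and independent of $\delta$ and $c$. We take $\delta$ small, then $c\ge1$ large, and assume $c/n\le\delta^2$. Then $1\le\kappa_k\le1+2/n$ for $k\ge1$.

**Preliminaries.** Dilate each $P_i$ to a projection on $B\oplus B$. Extend $\xi$ by zero, and extend bounded functions of the original $R$ by their limit at infinity. This leaves $\mathcal E$ unchanged and does not decrease $\mathcal G_\varphi$.

We omit the index $i$; norms and inner products are Hilbert–Schmidt and summed over $i$. Put $T=\xi P$, so that $\mathcal E=\|P^\perp T\|$. Write $X\approx X'$ if $\|X-X'\|=O(\mathcal E)$.

The map $X\mapsto\operatorname{Tr}\xi X^{1/2}\xi X^{1/2}$ is homogeneous and concave [22], hence superadditive. Since the original operators satisfy $P_i\le P_i^{1/2}$, we get $\sum_i\operatorname{Tr}\xi P_i\xi P_i\le\operatorname{Tr}\xi R^{1/2}\xi R^{1/2}$. For the spectral projections $E_r$ of $R$, this gives
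$$
\sum_{r\ne r'}\|E_r\xi E_{r'}\|_2^2\,\frac{(r-r')^2}{r+r'}\le4\mathcal E^2. \tag{25}
$$

Call $\varphi$ *tame* if $\varphi=O(1)$ and $\varphi(r)-\varphi(r')=O(|r-r'|/(r+r'))$. The function in the lemma is tame after subtracting a constant. By (25), a tame function of $R$ satisfies $[\varphi,\xi]P\approx0$ and $P[\varphi,\xi]\approx0$. Also $[P,\xi]\approx0$. Expanding $P^\perp=I-P$, we obtain the following rule.

> In a product of bounded length made of tame functions, $P$, $P^\perp$ and one factor $\xi$, containing at least one $P$, the factor $\xi$ may be moved anywhere up to $\approx$.

For tame $\varphi$ and $O(1)$-Lipschitz $\psi$, (25) also gives
$$
\operatorname{Tr}\xi\varphi(R)\xi\psi(R)=\operatorname{Tr}\xi^2\varphi(R)\psi(R)+O(\mathcal E^2). \tag{26}
$$

To prove (13), write
$$
\operatorname{Tr}\varphi P\xi^2P^\perp=\operatorname{Tr}(P^\perp\varphi P\xi+\xi P^\perp\varphi P)\,P\xi P^\perp .
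$$
Both terms in parentheses are $\approx P^\perp[\varphi,T]$, so the Cauchy–Schwarz inequality applies. We now prove (12) by induction on $k$.

**The case $k=0$.** Put $Y=1/\max(R,1/4)$ and $N=I-Y$. Since $RY\le I$, we have $PYP\le P$. Hence
$$
0\le\langle PT,NPT\rangle\le\langle T,NT\rangle+\tfrac1{18}\|NT\|^2+O(\mathcal E^2).
$$
By (26),
$$
\tfrac1{18}\|NT\|^2\le\operatorname{Tr}\xi^2R(N+N^2/9)+O(\mathcal E^2).
$$
The function of $R$ on the right is $-2r$ for $r\le1/4$, and $r-1+(r-1)^2/(9r)$ otherwise. Its product with $\chi(1)$ is at most $\bar F$:

- On $[0,1/4]$ this is immediate.
- On $[1/4,3]$ it follows from $F(r)\ge\chi(1)(r-1)+(1-4\delta)(r-1)^2$.
- Beyond $3$ it follows by comparing slopes.

Finally, $|\varphi-\varphi(1)|\le3|N|$ and $TN\approx(NT)^*$ give $\mathcal G_\varphi\le6\|NT\|+O(\mathcal E)$. This proves (12) for $k=0$.

**The induction step.** We use a regularized form of the reflections in [10]. Let $k\ge1$, and put
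$$
Y=\frac1{\max(R,1-\delta)},\qquad Q=(Y-\kappa_k^{-1})(Y-\kappa_{k+1}^{-1})=Y_0^2-\epsilon^2,\qquad\mathcal G=\|[Y,T]\|.
$$
Here $Y_0=Y-\mu$, and $\mu\pm\epsilon$ are the two roots, so $\epsilon\le1/n$. The function $\varphi$ is a $9$-Lipschitz function of $Y$, so $\mathcal G_\varphi\le9\mathcal G$.

Define $\omega=\omega(R)>0$ by $\omega(r)^2=\kappa_k\kappa_{k+1}\bar r\chi(\bar r)$, where $\bar r$ is the point of $[1-\delta,1+\delta]$ nearest to $r$. Put
$$
\xi'=\omega^{1/2}\xi\omega^{1/2},\qquad\eta=P\xi'P,\qquad U=P^\perp\xi'P .
$$
The functions $Y$, $Y^{1/2}$ and $\omega^{1/2}$ are tame, and $\omega=1+O(\delta)$.

Let $W=Y^{1/2}(P_1,\dots,P_n)$, defined on $\bigoplus_i\operatorname{ran}P_i$. Then $WW^*=RY\le I$. Let $\Omega$ multiply the summands by the distinct $n$th roots of unity. The $n$ positive contractions $I-\Omega^jW^*W\Omega^{-j}$ add up to $n(I-\bigoplus_iP_iYP_i)$.

Apply the induction hypothesis to these contractions, with weight $\bigoplus_i\eta_i$ and $\chi=1$, in which case $\bar F\le F$. Since $1-\kappa_{j-1}/n=1/\kappa_j$, division by $n^2$ gives
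$$
0\le\|PY_0\eta\|^2-\epsilon^2\|\eta\|^2+\delta^2\big(\|W\eta\|^2-\|W\eta W^*\|^2\big).
$$
The last parenthesis is at most $\|W\eta-\xi'W\|^2+\operatorname{Tr}\xi'^2(I-RY)$, and $W\eta-\xi'W\approx-Y^{1/2}U$. The first two terms equal $\langle\eta,Q\eta\rangle-\|P^\perp Y_0\eta\|^2$. Using $\xi'P=\eta+U$ and (26), we obtain
$$
\operatorname{Tr}\xi^2F_1(R)\ge\|P^\perp Y_0\eta\|^2-2|\langle Y_0^2\eta,U\rangle|-O(\delta^2\|U\|^2+\mathcal E^2), \tag{27}
$$
where $F_1(R)=\omega^2[RQ+\delta^2(I-RY)]$.

We estimate the right side. As a function of $Y$, the weight $\omega$ is $O(1)$-Lipschitz and varies only within $O(\delta)$ of $\mu$. Thus
$$
|y-\mu|\,|\omega(y)-\omega(y')|=O(\delta|y-y'|).
$$
By the rule above, $U\approx[\omega,T]P$ and $U\approx P^\perp[\omega,T]$. Comparing matrix entries in an eigenbasis of $Y$ gives
$$
\|U\|=O(\mathcal G+\mathcal E),\qquad\|Y_0U\|+\|UY_0\|=O(\delta\mathcal G+\mathcal E).
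$$
Next, $P^\perp Y_0^2\eta\approx P^\perp\big(Y_0[Y,T]+[Y,T]Y_0\big)\omega P$. Hence
$$
|\langle Y_0^2\eta,U\rangle|=O(\delta\mathcal G^2+\mathcal E\mathcal G+\mathcal E^2).
$$
Similarly, $P^\perp Y_0\eta\approx P^\perp[Y,T]\omega P$. The diagonal blocks of $[Y,T]$ with respect to $P$ are $\approx0$, and $[Y,T]^*\approx-[Y,T]$. Therefore
$$
\|P^\perp Y_0\eta\|=\mathcal G/\sqrt2+O(\delta\mathcal G+\mathcal E).
$$
For small $\delta$, inequality (27) becomes $\operatorname{Tr}\xi^2F_1(R)\ge\mathcal G^2/4-O(\mathcal E^2)$.

It remains to check that $F_1\le\bar F$.

- On $[1-\delta,1+\delta]$ they are equal, by the choice of $\omega$.
- To the left, both are affine. The slope of $F_1$ is at least $-O(\delta^2)$, and that of $\bar F$ is at most $-\delta$.
- On $[1+\delta,3]$, we have $F_1/F=(1+\delta)\chi(1+\delta)/(r\chi(r))\le1$.
- Beyond $3$, the slope of $F_1$ is at most $(1+\delta)^2<F'(3)$.

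None of the implied constants depends on $c$ or $k$. A single sufficiently large absolute constant $c$ therefore closes the induction. ∎

## References

[1] Y. Sakai and K. Iwata, "Sharp bounds on Arimoto's conditional Rényi entropies between two distinct orders," arXiv:1702.00014.

[2] S. Arimoto, "Information measures and capacity of order α for discrete memoryless channels," in *Topics in Information Theory*, 1977, pp. 41–52.

[3] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, "On quantum Rényi entropies: A new generalization and some properties," *J. Math. Phys.*, vol. 54, 2013.

[4] M. Tomamichel, *Quantum Information Processing with Finite Resources*. Springer, 2016.

[5] R. König, R. Renner, and C. Schaffner, "The operational meaning of min- and max-entropy," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] V. A. Kovalevsky, "The problem of character recognition from the point of view of mathematical statistics," in *Character Readers and Pattern Recognition*, 1968.

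[7] D. L. Tebbe and S. J. Dwyer III, "Uncertainty and probability of error," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[8] I. Sason and S. Verdú, "Arimoto–Rényi conditional entropy and Bayesian M-ary hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[9] V. F. R. Jones, "Index for subfactors," *Invent. Math.*, vol. 72, 1983.

[10] S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko, "On sums of projections," *Funct. Anal. Appl.*, vol. 36, 2002.

[11] J. Bryan, Z. Reichstein, and M. Van Raamsdonk, "Existence of locally maximally entangled quantum states via geometric invariant theory," arXiv:1708.01645.

[12] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum*, vol. 7, 2023.

[13] C. Hirche and M. Tomamichel, "Quantum Rényi and f-divergences from integral representations," *Commun. Math. Phys.*, vol. 405, 2024.

[14] S. Beigi, C. Hirche, and M. Tomamichel, "Some properties and applications of the new quantum f-divergences," arXiv:2501.03799.

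[15] P.-C. Liu, C. Hirche, and H.-C. Cheng, "Layer cake representations for quantum divergences," arXiv:2507.07065.

[16] H.-C. Cheng and P.-C. Liu, "Error exponents for quantum packing problems via an operator layer cake theorem," arXiv:2507.06232.

[17] L. Mančinska, J. Prakash, and C. Schafhauser, "Constant-sized robust self-tests for states and measurements of unbounded dimension," arXiv:2103.01729.

[18] J. M. Renes, "Duality of channels and codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[19] M. Hayashi and M. Tomamichel, "Correlation detection and an operational interpretation of the Rényi mutual information," *J. Math. Phys.*, vol. 57, 2016.

[20] M. Tomamichel and M. Hayashi, "A hierarchy of information quantities for finite block length analysis of quantum tasks," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[21] M. S. Tan and E. Y.-Z. Tan, "Fully quantum fidelity-based entropic continuity bounds," arXiv:2610.25299.

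[22] E. P. Wigner and M. M. Yanase, "Information contents of distributions," *Proc. Natl. Acad. Sci. USA*, vol. 49, 1963.
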